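# Quickest Change Detection in Stable Nonlinear and Non-Gaussian Autoregressive Models: Optimal Delay up to a Constant at Bounded Average Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quickest change detection (QCD) of a hidden disturbance that is added, from an unknown time on, to i.i.d. noise. The noise has a known density with a regular logarithm. The disturbance has nonzero power and is a function of a Markov chain on a general state space. We assume that it forgets its initial state geometrically and satisfies a drift condition giving moments of order above four. This covers stable linear and contractive nonlinear autoregressive (AR) models with non-Gaussian, even discrete, innovations, whose likelihood generally has no closed form. We prove that Lorden's minimax delay at average run length $\gamma$ is $\log\gamma/\mathcal K+O(1)$, where $\mathcal K$ is the information rate. A single randomized recursion attains this delay by simulating the disturbance and evaluating the noise density. Before the change, its expected cost per sample is bounded uniformly in $\gamma$, and its expected number of particles can be made arbitrarily close to one. Its peak cost is $\exp(O((\log\log\gamma)^5))$ in general and polynomial in $\log\gamma$ for finite-dimensional Lipschitz models. No stability of the filter is assumed. For finite-dimensional models that satisfy the assumptions uniformly and are Lipschitz in an unknown bounded parameter, a variant is within $O(\log\log\gamma)$ of the known-parameter optimum, also at bounded average cost.

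**Index Terms.** Hidden Markov model, particle filter, sequential change detection, second-order optimality, non-Gaussian noise.

## I. Introduction

A QCD procedure must raise an alarm soon after the law of a data stream changes, while keeping false alarms rare. In many applications the change is the onset of a disturbance that has its own dynamics and is seen only through noise. The post-change data then form a hidden Markov model (HMM) with a continuous state.

Sun and Zou [1] treated a linear AR disturbance with Gaussian innovations in Gaussian noise. Their forward variable stays Gaussian, which gives a recursion of fixed cost, and their Ergodic CuSum has first-order optimal delay. For unknown parameters they give a false alarm bound and leave optimality open.

With nonlinear dynamics or non-Gaussian noise, the forward variable is in general infinite-dimensional. Even the exact likelihood is then unavailable. This paper shows that optimal delay and constant cost remain compatible for a broad class of such models, provided that cost is measured on average before the change.

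### A. Related Works

For i.i.d. data, CuSum is asymptotically [2] and exactly [3] minimax. For dependent data, first-order optimality follows from convergence conditions on the normalized log likelihood ratio [4]–[6]. Without suitable conditions the standard procedures can be suboptimal [7].

For finite-state HMMs, Fuh proved first-order optimality of CuSum [8] and second-order optimality of the Shiryaev–Roberts–Pollak rule under Pollak's criterion [9]. The Bayesian problem is treated in [10], and state-space models with a composite alternative in [11]. These are the closest optimality results. They allow dependence before the change, which we do not. However, they use the exact likelihood and rest on ergodic properties of the filter recursion.

Particle filters estimate the likelihood without bias [12] and are used for change detection and monitoring [13], [14]. Their long-time guarantees assume mixing of the hidden kernel or stability of the filter [15]–[17]. An AR chain with discrete innovations typically satisfies no minorization condition. Moment-based filters are known to converge at each fixed time [18]. We know of no earlier minimax optimality theorem for a particle detector in the generality considered here.

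### B. Contributions and Major Challenges

Under Assumptions 1 and 2 below we prove two matching results.

1. Every stopping time with average run length at least $\gamma$ has worst-case delay at least $\log\gamma/\mathcal K-O(1)$ (Theorem 1).
2. One particle recursion attains this bound, with bounded expected cost per pre-change sample (Theorems 2 and 3).

Theorem 4 treats unknown parameters, under the additional uniformity and Lipschitz conditions stated there.

The first challenge is that renewal theory needs an ergodic filter. We instead couple two copies of the *disturbance* and use the continuity of entropy under small shifts, an idea of Polyanskiy and Wu [19]. This gives a Wald identity with a controlled remainder. A self-bounding overshoot estimate, in the spirit of Lorden [20], then makes the remainder $O(1)$.

The second challenge is that particle errors may be amplified by later normalizations. We measure the errors of the unnormalized forward variable in $L^1$ under the pre-change law, where they cannot grow. The telescoping sum is standard [12], and the truncation resembles that of Chatterjee and Diaconis [21].

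The third challenge is that Lorden's criterion allows any pre-change history, while the particle budget must usually be tiny. A cheap *pilot* CuSum sets the budget, much as a CuSum statistic controls sampling in [22]. We also keep reassigning a small share of the weight to fresh particles, as in [23].

Our constants and exponents are not optimized, and we do not claim that the peak costs are the smallest possible.

### C. Paper Organization

Section II gives the model, Section III the lower bound, and Section IV the stopping time. Section V treats unknown parameters, and Section VI concludes. The lemmas are proved in the appendices.

## II. Problem Formulation

The observations $y_t\in\mathbb R^K$ are

$$y_t=\nu_t\quad(t<t_0),\qquad y_t=x_t+\nu_t,\quad x_t=h(s_t)\quad(t\ge t_0).$$

The noise $\nu_t$ is i.i.d. with density $\varphi$. The hidden chain $(s_t)_{t\ge t_0}$ is independent of the noise and lives on a standard Borel space. It has initial law $\pi$ and transition kernel $P$.

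Write $\mathbb P_{t_0}$ for the law with change point $t_0$, and $\mathbb P_\infty$ for the law with no change. Let $\mathcal F_t$ contain the observations and the detector's own randomization up to time $t$. Define

$$\mathrm{WADD}(\tau)=\sup_{t_0\ge1}\operatorname{ess\,sup}\mathbb E_{t_0}\big[(\tau-t_0+1)^+\mid\mathcal F_{t_0-1}\big],\qquad \mathrm{ARL}(\tau)=\mathbb E_\infty\tau .$$

This WADD differs from that of [1] by at most one sample. The goal is to minimize it subject to $\mathrm{ARL}(\tau)\ge\gamma$.

Positive constants $C,c$ may change from line to line. They depend only on the model and on the fixed design choices $\zeta$ and $\mathcal N$ below. They never depend on $\gamma$, a horizon, or the pre-change history.

**Assumption 1 (noise).** The density $\varphi$ is bounded and positive, and $\mathbb E|\nu|^\delta<\infty$ for some $\delta>0$. The function $\log\varphi$ is locally Lipschitz, with $|\nabla\log\varphi|\le\psi$ for a Lipschitz function $\psi$ such that $\mathbb E\psi(\nu)^6<\infty$.

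Gaussian, finite Gaussian mixture, Laplace, logistic and Student noise all qualify, including Cauchy noise. The assumption gives

$$|\log\varphi(u+v)-\log\varphi(u)|\le|v|\big(\psi(u)+C|v|\big),\qquad \|\varphi(\cdot-v)-\varphi\|_1\le C|v|. \tag{1}$$

Also $\log\varphi(\nu)$ has all moments, because $\mathbb P(\varphi(\nu)<e^{-u})\le\mathbb P(|\nu|>R)+CR^Ke^{-u}$ for every $R$.

**Assumption 2 (disturbance).** Count time from the change. There are $r\in(2,3]$, $\rho<1$ and a function $V\ge1$ such that:

- **(a)** $|h|^2\le V$, $\pi V^r<\infty$, and $PV^r\le\rho V^r+C$.
- **(b)** Chains started at any $s,s'$ can be coupled, measurably in $(s,s')$, so that $\mathbb E|x_t-x_t'|^2\le C\rho^t(V(s)+V(s'))$ for all $t$.
- **(c)** $\liminf_t\mathbb E|x_t|^2\ge\sigma^2>0$.

The next assumption is used only to reduce the peak cost and in Section V.

**Assumption 3 (finite dimension).** The states lie in $\mathbb R^d$, with $|s|\le CV(s)$. Chains started at $s,s'$ can be coupled so that $\sum_t\mathbb E|x_t-x'_t|\le C|s-s'|$.

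Given nonzero limiting power and an initial state with $2r$ moments, the following models satisfy Assumptions 2 and 3.

- A stable AR model $x_t=\sum_{i=1}^qA_ix_{t-i}+\omega_t$, with *any* innovation law having $2r$ moments. This includes the model of [1].
- A nonlinear recursion $s_t=f(s_{t-1},\omega_t)$ in $\mathbb R^d$ with Lipschitz $h$ and $\mathbb E|f(0,\omega)|^{2r}<\infty$, such that $\mathbb E|f(s,\omega)-f(s',\omega)|^{2r}\le\rho|s-s'|^{2r}$ in some norm [24].
- A finite irreducible aperiodic chain.

In the first two cases, drive both chains by the same innovations and take $V=C(1+|s|^2)$ in a contracting norm. In the third, run the chains independently until they meet. Condition (b) also follows from (a) whenever the sublevel sets of $V$ satisfy a one-step minorization [25].

## III. Universal Lower Bound on WADD

### A. Information Rate and Stopped Likelihood Ratios

Let $L_t$ be the likelihood ratio of $y_1,\dots,y_t$ for $\mathbb P_1$ against $\mathbb P_\infty$, with $L_0=1$. Let $\mathcal G_t$ be $\mathcal F_t$ enlarged by the hidden states up to time $t$. Under $\mathbb P_1$ define

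$$W_0=1,\qquad W_t=C_0\big(V(s_t)+|\log\varphi(\nu_t)|+\psi(\nu_t)^2\big).$$

Every predictive density of $y_t$ is at most $\sup\varphi$. For large $C_0$, (1), Assumption 2(a) and Minkowski's inequality therefore give

$$\log L_t-\log L_{t-1}\le W_t,\qquad \mathbb E_1[W_{t+1}^r\mid\mathcal G_t]^{1/r}\le\rho_1W_t+C_1, \tag{2}$$

with $\rho_1<1\le C_1$. In particular $\sup_t\|W_t\|_r\le C$.

We first construct a simple statistic whose drift changes sign at the change. For small $\varepsilon,\lambda>0$, let

$$\zeta(y)=\lambda\Bigg(\sum_{j=1}^K\Big[1-\operatorname{Re}\frac{e^{i\varepsilon y^{(j)}}}{\mathbb Ee^{i\varepsilon\nu^{(j)}}}\Big]-\frac{\varepsilon^2\sigma^2}{8}\Bigg),\qquad S_t=\sum_{i\le t}\zeta(y_i).$$

**Lemma 1.** *One can choose $\varepsilon,\lambda$ so that $\mathbb E\zeta(\nu)<0$, $\mathbb Ee^{\zeta(\nu)}\le1$, and $\mu=\lim_t\mathbb E_1\zeta(y_t)$ exists and is positive. Moreover, the events*

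$$\mathcal A_k=\{|S_t-\mu t|\le\mu t/8\text{ for all }t\ge k\}$$

*satisfy $\mathbb P_1(\mathcal A_k^c)\le Ck^{-r}$.*

**Lemma 2.** *The limit $\mathcal K=\lim_n n^{-1}\mathbb E_1\log L_n$ exists and lies in $[\mu,\infty)$. Every bounded stopping time $\tau$ satisfies*

$$|\mathbb E_1\log L_\tau-\mathcal K\,\mathbb E_1\tau|\le C\,\mathbb E_1W_\tau .$$

The remainder in Lemma 2 need not be bounded. The next lemma controls it for rules that stop near a prescribed level of evidence, and it yields both of our delay bounds.

**Lemma 3.** *For every $a>0$ and every bounded stopping time $\tau\ge1$,*

$$a-C-C\,\mathbb E_1(a-\log L_\tau)^+\ \le\ \mathcal K\,\mathbb E_1\tau\ \le\ a+C+C\,\mathbb E_1\max_{t<\tau}(\log L_t-a)^+ .$$

The proofs are in Appendices A–C.

### B. Universal Lower Bound on WADD

**Theorem 1.** *Under Assumptions 1 and 2, every stopping time with $\mathrm{ARL}(\tau)\ge\gamma$ satisfies*

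$$\mathrm{WADD}(\tau)\ge\frac{\log\gamma}{\mathcal K}-C .$$

*Proof.* We may assume that $\gamma$ is large. Truncating $\tau$ does not increase WADD, so we may also assume that $\tau$ is bounded and $\mathbb E_\infty\tau\ge\gamma/2$.

Call $t\ge0$ an *epoch* if $S_t\le S_u$ for all $u\le t$. Under $\mathbb P_\infty$ the gaps between epochs are i.i.d. with a finite mean $m_0$. By Wald's identity, the expected number of epochs in $[0,\tau)$ is at least $\gamma/(2m_0)$.

Let $E_t\in\mathcal F_t$ be the event that $t$ is an epoch and $\tau>t$. Let $J_t$ count the epochs in $[t,\tau)$. Then

$$\sum_t\mathbf 1_{E_t}2^{-J_t}\le1,\qquad\sum_t\mathbb P_\infty(E_t)\ge\frac{\gamma}{2m_0}.$$

Hence some $t$ satisfies $\mathbb E_\infty[2^{-J_t}\mid E_t]\le e^{-a}$, where $a=\log(\gamma/(2m_0))$.

Place the change at $t+1$ and condition on $E_t$. Let $L$ be the likelihood ratio of $y_{t+1},\dots,y_\tau$, and put $X=(a-\log L)^+$. Since $e^X\le1+e^a/L$, a change of measure gives

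$$\mathbb E_{t+1}[e^X2^{-J_t}\mid E_t]\le2 .$$

Every later epoch $u$ has $S_u-S_t\le0$, so Lemma 1 gives $\mathbb E_{t+1}[J_t\mid E_t]\le C$. By Jensen's inequality, $\mathbb E_{t+1}[X\mid E_t]\le C$.

Given $E_t$, the time $\tau-t$ is a randomized stopping time for the post-change sequence. Lemma 3 gives $\mathcal K\,\mathbb E_{t+1}[\tau-t\mid E_t]\ge a-C$. ∎

## IV. Asymptotically Optimal Stopping Time

### A. A Particle Forward Variable with a Pilot

Put $\ell(y\mid s)=\varphi(y-h(s))/\varphi(y)$. The detector keeps a scalar $U_t$ and a weighted set of particles $\alpha_t$ of total weight $R_t$. The weight $R_t$ is a particle version of the Shiryaev–Roberts statistic. The number of particles is set by a nondecreasing *budget* $\mathcal N:[0,\infty)\to\{1,2,\dots\}$.

**Algorithm 1.** Start from $U_0=R_0=0$ and $\alpha_0=0$. At time $t$:

1. Set $N_t=\mathcal N(U_{t-1})$ and $A_t=\lceil(2+U_{t-1})^2\rceil$.
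2. Draw $s^1,\dots,s^{N_t}$ independently from the normalization of
$$(1-1/A_t)\,\alpha_{t-1}P+(1+R_{t-1}/A_t)\,\iota_t .$$
Here $\iota_t$ is the law of a *newcomer*. A newcomer has age $j=\min(J,A_t)$, where $\mathbb P(J=i)=1/(i(i+1))$ for $i\ge1$, and its state is drawn from $\pi P^{j-1}$.
3. Observe $y_t$ and set
$$\alpha_t=\frac{R_{t-1}+1}{N_t}\sum_{i=1}^{N_t}\ell(y_t\mid s^i)\,\delta_{s^i},\qquad U_t=\big(U_{t-1}+\zeta(y_t)\big)^+ .$$

The stopping time is

$$\tau^*=\inf\{t:\max(\log R_t,U_t)\ge\log2\gamma\}.$$

No past observation is stored. Step $t$ uses $N_t$ evaluations of $\ell$ and at most $N_tA_t$ draws from $\pi$ or $P$, so we call $N_tA_t$ its *cost*.

We consider budgets that, for all sufficiently large $u$, equal

$$\mathcal N(u)=\big\lceil e^{\log^5(2+u)}\big\rceil \tag{3}$$

or, under Assumption 3,

$$\mathcal N(u)=\lceil(2+u)^\kappa\rceil,\qquad\kappa=(2d+2)(6d+8)+5. \tag{4}$$

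### B. Accuracy Without Filter Stability

Let $p_s$ be the density of $n$ consecutive post-change observations when the first hidden state is $s$. The next lemma says that one measure of moderate mass nearly dominates all these densities, however large $n$ is.

**Lemma 4.** *For all $M\ge3$ and $n\ge1$ there is a function $q\ge0$ such that*

$$\int q\le\Gamma(M),\qquad\int(p_s-q)^+\le1/M\quad\text{whenever }V(s)\le M .$$

*Here $\Gamma(M)=e^{C\log^2M}$. Under Assumption 3 one can take $\Gamma(M)=CM^{2d}$.*

**Lemma 5.** *Run Algorithm 1 without stopping, with budget (3) or (4), from any $U_0\ge0$ and any finite particle measure $\alpha_0$. For every $k\ge k_0$, with $\mathbb P_1$-probability at least $1-Ck^{-r}$,*

$$\log L_t\le\log R_t+G_k\quad\text{for all }t>k,\qquad\text{where }G_k=\sum_{i\le k}W_i+Ck .$$

*The constants $k_0$ and $C$ do not depend on $(U_0,\alpha_0)$.*

The proofs are in Appendices D and E.

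### C. Optimality and Cost

**Theorem 2.** *Let Assumptions 1 and 2 hold with budget (3), or Assumptions 1–3 with budget (4). For all $\gamma\ge3$:*

1. *$\mathrm{ARL}(\tau^*)\ge\gamma$.*
2. *$\mathrm{WADD}(\tau^*)\le\log\gamma/\mathcal K+C$.*
3. *$\mathbb E_\infty[N_tA_t]\le C$ for every $t$, also if the rule is restarted after each alarm. For any $\eta>0$, the budget can be chosen independently of $\gamma$ so that $\mathbb E_\infty N_t\le1+\eta$.*
4. *Up to the alarm, the cost never exceeds $\exp(O((\log\log\gamma)^5))$ with budget (3), or $O((\log\gamma)^{\kappa+2})$ with budget (4).*

*Proof.* 1) Since $\mathbb E_\infty\ell(y\mid s)=1$, the process $R_t-t$ is a $\mathbb P_\infty$-martingale. Let $Q_0=0$ and $Q_t=(Q_{t-1}+1)e^{\zeta(y_t)}$. Then $Q_t-t$ is a supermartingale, and $Q_t\ge e^{U_t}$ whenever $U_t>0$. Thus $R_{\tau^*}+Q_{\tau^*}\ge2\gamma$. If $\mathbb E_\infty\tau^*<\infty$, optional stopping and Fatou's lemma give $2\mathbb E_\infty\tau^*\ge2\gamma$.

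2) Condition on a history with no alarm, and count time from the change. The history affects only $(U_0,\alpha_0)$. Put $a=\log2\gamma$ and $G=\sup_{t<\tau^*}(\log L_t-a)^+$.

For $t<\tau^*$ we have $\log R_t<a$. For $t\le k$, (2) gives $\log L_t\le G_k$. So Lemma 5 yields $\mathbb P_1(G>G_k)\le Ck^{-r}$. Also $\|G_k\|_r\le Ck$. Summing over $k=k_0,2k_0,4k_0,\dots$ and using Hölder's inequality,

$$\mathbb E_1G\le\mathbb E_1G_{k_0}+\sum_k\mathbb E_1[G_{2k};\,G>G_k]\le Ck_0+C\sum_kk^{2-r}\le C. \tag{5}$$

Apply Lemma 3 to $\tau^*\wedge n$ and let $n\to\infty$.

3) Under $\mathbb P_\infty$, $U_t$ has the law of $\max_{0\le j\le t}S_j$. Since $e^{S_j}$ is a supermartingale, $\mathbb P_\infty(U_t\ge u)\le e^{-u}$. Restarts only decrease $U_t$. Both budgets grow subexponentially, which gives the first claim. For the second, take $\mathcal N=1$ on a sufficiently long initial interval.

4) Up to the alarm, $U_{t-1}<\log2\gamma$. ∎

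**Theorem 3.** *Under Assumptions 1 and 2, as $\gamma\to\infty$,*

$$\inf_{\tau:\,\mathrm{ARL}(\tau)\ge\gamma}\mathrm{WADD}(\tau)=\frac{\log\gamma}{\mathcal K}+O(1),$$

*and $\tau^*$ attains the infimum up to an additive constant.*

*Proof.* Combine Theorems 1 and 2. ∎

**Remark.** The information rate can greatly exceed that of the Gaussian model with the same covariances. Take a scalar stable AR(1) disturbance, started from rest, in standard Gaussian noise. Let the innovations be symmetric on $\{0,\pm B\}$ with variance $\sigma_\omega^2$ and entropy $H(\omega)$. Then

$$\mathbb E_1\log L_n=\tfrac12\sum_{t\le n}\mathbb Ex_t^2-I(x_1^n;y_1^n),$$

so $\mathcal K\ge\sigma_\omega^2/2-H(\omega)$. For fixed $\sigma_\omega$, the entropy tends to zero as $B\to\infty$. The Kalman log likelihood ratio is quadratic, so its mean grows at the Gaussian rate, which is $O(\sigma_\omega^4)$. The ratio of the two rates is therefore unbounded.

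## V. Data-Driven Setting

Now let the disturbance model depend on an unknown parameter $\theta$ in a bounded set $\Theta\subset\mathbb R^p$. Suppose that Assumptions 1–3 hold with constants uniform in $\theta$, where $V$ may depend on $\theta$. Then one function $\zeta$ serves all $\theta$. Suppose also that any two models can be coupled so that

$$\sup_t\|x_t^\theta-x_t^{\theta'}\|_2\le C|\theta-\theta'|. \tag{6}$$

An example is a linear AR model started from rest, with coefficients in a compact set of stable ones. Its innovations may be a fixed non-Gaussian vector with $2r$ moments, multiplied by an unknown matrix from a compact set of invertible ones.

Let $\Theta_\gamma\subset\Theta$ be a $(\log\gamma)^{-4}$-net with $O((\log\gamma)^{4p})$ points. In Algorithm 1, give each newcomer a uniformly drawn label in $\Theta_\gamma$. Descendants keep the label and follow the corresponding model. Use the budget

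$$\mathcal N(u)=\big\lceil(2+u)^\kappa\min\{e^{u/2},|\Theta_\gamma|\}\big\rceil .$$

**Theorem 4.** *Under the conditions of this section, for all large $\gamma$, this rule has $\mathrm{ARL}(\tau^*)\ge\gamma$ and*

$$\mathrm{WADD}_\theta(\tau^*)\le\frac{\log\gamma}{\mathcal K_\theta}+C\log\log\gamma\qquad\text{for every }\theta\in\Theta .$$

*Its expected cost per pre-change sample is bounded uniformly in $\gamma$, and its peak cost is polynomial in $\log\gamma$.*

By Theorem 1, the rule is first-order optimal for all $\theta$ simultaneously. The proof is in Appendix F.

## VI. Conclusion

For geometrically stable hidden Markov disturbances in regular additive noise, we determined the minimax delay up to an additive constant. One simulation-based recursion attains it at bounded average cost before the change. The proofs use the stability of the disturbance and never that of its filter. The smallest possible peak cost remains open, as does the case of a hidden process that is already present before the change.

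## Appendix A. Proof of Lemma 1

We have $\mathbb E\zeta(\nu)=-\lambda\varepsilon^2\sigma^2/8$. For $x$ independent of $\nu$,

$$\mathbb E\zeta(x+\nu)=\lambda\Big(\sum_j\mathbb E[1-\cos\varepsilon x^{(j)}]-\frac{\varepsilon^2\sigma^2}8\Big)\ge\lambda\Big(\frac{\varepsilon^2\mathbb E|x|^2}2-\frac{\varepsilon^4\mathbb E|x|^4}{24}-\frac{\varepsilon^2\sigma^2}8\Big).$$

The fourth moments of $x_t$ are bounded, so small $\varepsilon$ gives $\liminf_t\mathbb E_1\zeta(y_t)\ge\lambda\varepsilon^2\sigma^2/4$. The function $\zeta$ is bounded and Lipschitz with negative pre-change mean, so small $\lambda$ gives $\mathbb Ee^{\zeta(\nu)}\le1$.

Let $f_t(s)=\mathbb E_1[\zeta(y_t)\mid s_1=s]$. Assumption 2(b) gives

$$|f_t(s)-f_t(s')|\le C\rho^{t/2}(V(s)+V(s'))^{1/2}.$$

Since $f_{t+1}=Pf_t$, the functions $f_t$ converge to a constant $\mu$, with $|f_t-\mu|\le C\rho^{t/2}V^{1/2}$.

Hence $Z_t=\sum_{j\ge1}(\mathbb E_1[\zeta(y_{t+j})\mid\mathcal G_t]-\mu)$ satisfies $|Z_t|\le CW_t^{1/2}$. The process $S_t-\mu t+Z_t$ is a martingale with increments bounded in $L^{2r}$. Burkholder's inequality, together with $\mathbb E_1\max_{t\le n}|Z_t|^{2r}\le Cn$, gives

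$$\mathbb E_1\max_{t\le n}|S_t-\mu t|^{2r}\le Cn^r .$$

Apply Markov's inequality with $n=2k,4k,\dots$ and sum. ∎

## Appendix B. Proof of Lemma 2

For an initial law $\chi$ with $\chi V<\infty$, let $p_\chi$ be the density of $Y=(y_1,\dots,y_n)$. Put

$$D_\chi(n)=\mathbb E\log p_\chi(Y)-\sum_t\mathbb E\log\varphi(y_t).$$

For fixed $y$ and $v$,

$$\frac{p_\chi(y+v)}{p_\chi(y)}=\mathbb E\Big[\prod_t\frac{\varphi(\nu_t+v_t)}{\varphi(\nu_t)}\,\Big|\,Y=y\Big].$$

Jensen's inequality and (1) give the pointwise bound

$$\log p_\chi(y+v)\ge\log p_\chi(y)-\sum_t|v_t|\big(\mathbb E[\psi(\nu_t)\mid Y=y]+C|v_t|\big).$$

Couple a second disturbance $x'$, with initial law $\chi'$, to the first, and use the same noise. Let $\Delta_t=\|x_t'-x_t\|_2$. By nonnegativity of relative entropy and the pointwise bound,

$$\mathbb E\log p_{\chi'}(Y')\ge\mathbb E\log p_\chi(Y')\ge\mathbb E\log p_\chi(Y)-C\sum_t(\Delta_t+\Delta_t^2).$$

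The same holds with the roles reversed. Apply (1) also to $\log\varphi(y_t')-\log\varphi(y_t)$, using $\psi(y_t)\le\psi(\nu_t)+C|x_t|$. This gives

$$|D_\chi(n)-D_{\chi'}(n)|\le C\sum_{t\le n}\Delta_t\big(1+\|x_t\|_2+\Delta_t\big). \tag{7}$$

By Assumption 2, the right side is at most $C(\chi V+\chi'V)$ for every $n$.

Let $\chi_t$ be the conditional law of $s_{t+1}$ given $\mathcal F_t$. The chain rule gives

$$D_\pi(n+m)=D_\pi(n)+\mathbb E_1D_{\chi_n}(m),\qquad\mathbb E_1\chi_nV\le C .$$

So $D_\pi$ is additive up to a constant. By Fekete's lemma, $|D_\pi(n)-n\mathcal K|\le C$ for a finite $\mathcal K$. Consequently $|D_\chi(n)-n\mathcal K|\le C\chi V$ for all $\chi$ and $n$.

The variational formula for relative entropy gives $D_\pi(n)\ge\mathbb E_1S_n-\log\mathbb E_\infty e^{S_n}\ge\mathbb E_1S_n$. Thus $\mathcal K\ge\mu$.

Finally, for $\tau\le n$,

$$D_\pi(n)=\mathbb E_1\log L_\tau+\mathbb E_1D_{\chi_\tau}(n-\tau).$$

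By (2), $\mathbb E_1\chi_\tau V=\mathbb E_1V(s_{\tau+1})\le C\,\mathbb E_1W_\tau$. The claim follows. ∎

## Appendix C. Proof of Lemma 3

All expectations are under $\mathbb P_1$. Fix $n$ with $\tau\le n$, and let

$$T_a=\min\big(n,\inf\{t\ge0:\log L_t\ge a\}\big),\qquad z=\sup_{a\in\mathbb R}\mathbb EW_{T_a}<\infty .$$

**Step 1: two consequences of (2).** Put $w=2C_1/(1-\rho_1)$. When $W_t>w$, we have $\rho_1W_t+C_1\le\frac{1+\rho_1}2W_t$.

Let $\Xi_u$ be the sum of $W_t$ from $t=u+1$ up to and including the next time that $W_t\le w$. Its terms decay geometrically in conditional $L^r$, so

$$\mathbb E[\Xi_u^r\mid\mathcal G_u]\le C\quad\text{on }\{W_u\le w\}. \tag{8}$$

Next let $f(x)=(B^r+x^r)^{1/r}$. Jensen's inequality gives

$$\mathbb E[f(W_{t+1})\mid\mathcal G_t]\le f(\rho_1W_t+C_1)\le f(W_t)+w^rB^{1-r}.$$

Take $B$ large. For every $\eta>0$ and all bounded stopping times $\tau_1\le\tau_2$, it follows that

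$$\mathbb EW_{\tau_2}\le C_\eta+\mathbb EW_{\tau_1}+\eta\,\mathbb E(\tau_2-\tau_1). \tag{9}$$

**Step 2: visits near the level.** If $T_{a-x}<T_a$, then $\log L_{T_a}-\log L_{T_{a-x}}\le x+W_{T_a}$. Applying Lemma 2 at both times gives

$$\mathbb E\,\#\{u<T_a:a-\log L_u\le x\}\le\mathbb E(T_a-T_{a-x})\le C(1+x+z). \tag{10}$$

**Step 3: overshoot.** Let $a>0$, let $1\le\tau'\le T_a$ be a stopping time, and put $X=(a-\log L_{\tau'})^+$. Let $u<\tau'$ be the last time with $W_u\le w$. Then

$$W_{\tau'}\le\Xi_u,\qquad\log L_{\tau'}\le\log L_u+\Xi_u .$$

On $\{W_{\tau'}>X\}$ we therefore have $a-\log L_u\le2\Xi_u$. For any $B\ge1$,

$$W_{\tau'}\mathbf 1\{W_{\tau'}>X\}\le B+\sum_{u<T_a}\mathbf 1\{W_u\le w\}\,\Xi_u\,\mathbf 1\Big\{\Xi_u\ge\max\Big(B,\frac{a-\log L_u}2\Big)\Big\}.$$

By (8), the conditional mean of the $u$-th term given $\mathcal G_u$ is at most $C\max(B,a-\log L_u)^{1-r}$. Group the gaps $a-\log L_u$ dyadically and use (10). Since $r>2$,

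$$\mathbb E[W_{\tau'};W_{\tau'}>X]\le B+C\sum_{j\ge0}(2^jB)^{1-r}(1+2^jB+z)\le B+C+CB^{1-r}z .$$

Fix $B$ so that the last term is at most $z/2$.

Take $\tau'=T_a$. Either $X=0$ or $T_a=n$, and $\mathbb EW_n\le C$. Hence $\mathbb EW_{T_a}\le C+z/2$ for every $a$, so $z\le C$ uniformly in $n$. For general $\tau'$ we obtain

$$\mathbb EW_{\tau'}\le C+\mathbb EX. \tag{11}$$

**Step 4: lower bound.** Take $\tau'=\tau\wedge T_a$, for which $X\le(a-\log L_\tau)^+$. Lemma 2 and (11) give

$$\mathcal K\mathbb E\tau\ge\mathcal K\mathbb E\tau'\ge a-C-C\,\mathbb EX .$$

**Step 5: upper bound.** Lemma 2 and $z\le C$ give $\mathcal K\mathbb ET_a\le a+C$. Put $\tau''=\tau\vee T_a$ and $G=\max_{t<\tau}(\log L_t-a)^+$. Then

$$\log L_{\tau''}-\log L_{T_a}\le G+W_{\tau''}.$$

By Lemma 2 and (9),

$$\mathcal K\,\mathbb E(\tau''-T_a)\le\mathbb EG+C+C\,\mathbb EW_{\tau''}\le\mathbb EG+C_\eta+C\eta\,\mathbb E(\tau''-T_a).$$

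Choose $\eta$ small and add the two bounds. ∎

## Appendix D. Proof of Lemma 4

Fix a state $s^\circ$, and couple the chain from $s$ with the chain from $s^\circ$. Let $k=\min(n,\lceil C\log M\rceil)$. Let $\tilde p$ be the density of the observations produced by the spliced disturbance $(x_1,\dots,x_k,x^\circ_{k+1},\dots,x_n^\circ)$. For large $C$, (1) and Assumption 2(b) give

$$\|p_s-\tilde p\|_1\le C\sum_{k<t\le n}\mathbb E|x_t-x_t^\circ|\le\frac1{2M}.$$

Let $p^\circ$ be the density of $y_{k+1},\dots,y_n$ for the chain from $s^\circ$. It does not depend on $s$, and $\tilde p\le(\sup\varphi)^kp^\circ$.

By Markov's inequality, for large $C'$ the event $\max_{t\le k}|y_t|>M^{C'}$ has probability at most $1/(2M)$. So we may take

$$q=(\sup\varphi)^k\,\mathbf 1\Big\{\max_{t\le k}|y_t|\le M^{C'}\Big\}\,p^\circ ,$$

whose integral is at most $e^{C\log^2M}$.

Under Assumption 3, (1) gives $\|p_s-p_{s'}\|_1\le C|s-s'|$. Choose a $(c/M)$-net of $\{V\le M\}$ with at most $CM^{2d}$ points, and let $q$ be the sum of their densities. ∎

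## Appendix E. Proof of Lemma 5

**Step 1: a guaranteed budget.** For $t\ge k$ put $v_t=\max(U_k/2,\mu t/2)$. We have $U_t\ge S_t$ and $U_t\ge U_k+S_t-S_k$. On $\mathcal A_k$ these give

$$U_t\ge7\mu t/8,\qquad U_t\ge U_k-\mu k/4\ge U_k/2,$$

so $U_t\ge v_t$.

Modify the algorithm to use $\max(U_t,v_t)$ when setting $N_{t+1}$ and $A_{t+1}$, for all $t\ge k$. With the same randomization, the two versions agree on $\mathcal A_k$. By Lemma 1 it suffices to treat the modified version. For large $k$ it has $A_{k+1}\ge k+1$.

**Step 2: marked particles.** At time $k+1$, mark the newcomers of age $k+1$. Marks pass to descendants, and later newcomers are unmarked. The marked part of the sampling measure at time $k+1$ is $m\,\pi P^k$, where

$$m\ge\frac{1+R_k/A_{k+1}}{(k+2)^2}\ge\frac{1}{(k+2)^2}\max\Big(1,\frac{R_k+1}{A_{k+1}}\Big). \tag{12}$$

Let $c_t=\prod_{j=k+2}^t(1-1/A_j)$. Since $A_j\ge\max(4,cj^2)$, we have $c_t\ge c$.

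Divide all marked weights at time $t$ by $mc_t$, and define:

- $\lambda_t$, the marked part of the sampling measure;
- $\hat\lambda_t$, the marked particles before they are weighted by $\ell$;
- $\hat L_t=\hat\lambda_t(\ell(y_t\mid\cdot))$, their total weight afterwards, with $\hat L_k=1$.

Thus $\lambda_{k+1}=\pi P^k$, $\lambda_{t+1}=(\ell(y_t\mid\cdot)\hat\lambda_t)P$, and $R_t\ge cm\hat L_t$.

Each atom of $\hat\lambda_t$ has weight $u_t=(R_{t-1}+1)/(N_tmc_t)$. For bounded $f$, independent sampling gives

$$\mathbb E[\hat\lambda_tf\mid\mathcal F_{t-1}]=\lambda_tf,\qquad\operatorname{Var}(\hat\lambda_tf\mid\mathcal F_{t-1})\le u_t\,\lambda_t(f^2). \tag{13}$$

Write $\mathbb E^k=\mathbb E_\infty[\,\cdot\mid\mathcal F_k]$. Under this law $\hat L_t$ is a martingale, and

$$\mathbb E^k\lambda_t=\pi P^{t-1},\qquad\mathbb E^k(R_{t-1}+1)\le(R_k+1)t .$$

Put $v=v_{t-1}$. Then $k<t\le Cv$ and $A_{k+1}\le Cv^2$, so (12) gives

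$$\mathbb E^ku_t\le Cv^5/\mathcal N(v). \tag{14}$$

**Step 3: the error under $\mathbb P_\infty$.** Fix $n>k$. Let $g_t(s)$ be the likelihood ratio of $y_t,\dots,y_n$ given $s_t=s$. Let $\bar L=\lambda_{k+1}g_{k+1}$, the likelihood ratio for the marginal $\mathbb P_1$-law of $y_{k+1},\dots,y_n$. Since $\hat\lambda_tg_t=\lambda_{t+1}g_{t+1}$ for $t<n$,

$$\hat L_n-\bar L=\sum_{t=k+1}^n(\hat\lambda_t-\lambda_t)g_t .$$

Under $\mathbb P_\infty$, the observations $y_t,\dots,y_n$ are independent of $(\lambda_t,\hat\lambda_t)$. The expected absolute value of the $t$-th term is therefore

$$\mathbb E^k\int\Big|\int p_s(y)\,(\hat\lambda_t-\lambda_t)(ds)\Big|\,dy .$$

Take $q$ from Lemma 4 at a level $M_t$, and put $p_s^\flat=\min(p_s,q)\mathbf 1\{V(s)\le M_t\}$. The part $p_s-p_s^\flat$ contributes at most

$$2/M_t+2\pi P^{t-1}(V>M_t)\le C/M_t .$$

For the part $p_s^\flat$, use (13), the bound $(p_s^\flat)^2\le qp_s$, and the Cauchy–Schwarz inequality. Its contribution is at most

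$$\mathbb E^k\int\Big(u_t\,q(y)\int p_s(y)\lambda_t(ds)\Big)^{1/2}dy\le\mathbb E^k\big(u_t\,\Gamma(M_t)\,\lambda_t(1)\big)^{1/2}\le\big(\Gamma(M_t)\,\mathbb E^ku_t\big)^{1/2}.$$

Choose $\Lambda=2k^3\Gamma(k^3)$ and $M_t=\Lambda k^3t^2$. Then $v^5\Gamma(M_t)M_t^2$ is at most $e^{C\log^4v}$ in general, and at most $Cv^\kappa$ under Assumption 3. For $k\ge k_0$ it is thus at most $C\mathcal N(v)$. By (14), the second contribution is also at most $C/M_t$. Summing over $t$,

$$\mathbb E^k|\hat L_n-\bar L|\le\frac C{\Lambda k^3}. \tag{15}$$

**Step 4: change of measure.** Let $f$ be the $\mathbb P_1$-density of $y_{k+1},\dots,y_n$ given $\mathcal F_k$, and let $\bar f$ be their marginal density. Then $f/\bar f=L_n/(L_k\bar L)$.

Take $q$ from Lemma 4 at level $k^3$. The density $f$ is a mixture of the $p_s$ over the conditional law of $s_{k+1}$, and $\mathbb E_1V(s_{k+1})\le C$. Hence

$$\mathbb P_1(f>2q)\le2\,\mathbb E_1\int(f-q)^+\le Ck^{-3}.$$

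Integrating $\bar f$ over the set in question also gives

$$\mathbb P_1\Big(\bar f<\frac{q}{k^3\Gamma(k^3)}\Big)\le k^{-3}.$$

So $\mathbb P_1(L_n/L_k>\Lambda\bar L)\le Ck^{-3}$. On the complementary event, (15) gives

$$\mathbb P_1\big(\hat L_n<\bar L/2,\ L_n/L_k\le\Lambda\bar L\mid\mathcal F_k\big)\le\Lambda\,\mathbb E^k[\bar L;\hat L_n<\bar L/2]\le2\Lambda\,\mathbb E^k|\hat L_n-\bar L|\le Ck^{-3}.$$

With $Z_t=\hat L_tL_k/L_t$, we conclude that $\mathbb P_1(Z_n<1/(2\Lambda))\le Ck^{-3}$, uniformly in $n$.

**Step 5: all times.** The process $Z_t$ is a nonnegative $\mathbb P_1$-martingale. If it falls below $1/(4\Lambda)$ by time $n$, Markov's inequality shows that $Z_n<1/(2\Lambda)$ with conditional probability at least $1/2$. Letting $n\to\infty$,

$$\mathbb P_1\Big(\inf_{t\ge k}Z_t<\frac1{4\Lambda}\Big)\le Ck^{-3}.$$

Outside this event, (12) gives $R_t\ge ck^{-2}L_t/(\Lambda L_k)$ for all $t>k$. Finally, $\log L_k\le\sum_{i\le k}W_i$ and $\log(k^2\Lambda/c)\le Ck$. ∎

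## Appendix F. Proof of Theorem 4

The false alarm and cost bounds follow as in Theorem 2. For the average cost, note that $(2+u)^{\kappa+2}e^{u/2}$ is integrable against an exponential tail $e^{-u}$.

First let the true parameter be a point $\theta'\in\Theta_\gamma$. In Appendix E, mark only the newcomers with label $\theta'$ and age $k+1$. This divides $m$ by $|\Theta_\gamma|$.

Let $k\ge k_1=k_0+\lceil(4/\mu)\log|\Theta_\gamma|\rceil$. Then $v\ge2\log|\Theta_\gamma|$, so $\mathcal N(v)\ge|\Theta_\gamma|(2+v)^\kappa$ and Step 3 is unaffected. The extra term $\log|\Theta_\gamma|$ in Step 5 is at most $Ck$. Thus Lemma 5 holds for $k\ge k_1$. Starting the sum (5) at $k_1$ and applying Lemma 3 gives, for every history,

$$\mathbb E_1^{\theta'}\tau^*\le\frac{\log\gamma}{\mathcal K_{\theta'}}+C\log\log\gamma .$$

Now take any $\theta\in\Theta$, a nearest net point $\theta'$, and $n=\lceil\log^2\gamma\rceil$. By (1) and (6), the laws of the first $n$ post-change observations differ in $L^1$ by at most $Cn|\theta-\theta'|$. Hence

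$$\big|\mathbb E_1^\theta(\tau^*\wedge n)-\mathbb E_1^{\theta'}(\tau^*\wedge n)\big|\le Cn^2|\theta-\theta'|\le C .$$

The event $\tau^*>t$ implies $S_t<\log2\gamma$. For large $\gamma$, Lemma 1 therefore gives

$$\mathbb E_1^\theta(\tau^*-n)^+\le C\sum_{t\ge n}t^{-r}\le C .$$

The derivation of (7) applies to any two coupled disturbances, so (6) gives $|\mathcal K_\theta-\mathcal K_{\theta'}|\le C|\theta-\theta'|$. Both rates are uniformly bounded away from zero by Lemmas 1 and 2, which completes the proof. ∎
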